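\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\GP}{GP}
\DeclareMathOperator{\diag}{diag}

\title{Wide Layer-Factorized Variational Bayesian Neural Networks\\ Learn at Most One Feature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian mean-field posteriors of wide Bayesian neural networks are known to revert to the prior when the activation is odd, and this is known to fail for ReLU. We determine the limit for every Lipschitz activation and every depth. The predictive mean is ridge regression on a single feature, the prior mean of a unit in the last hidden layer. The cause is the independence of the output layer from the hidden layers, so full-covariance and non-Gaussian layerwise posteriors have a limit with the same mean. For odd activations and $N$ observations, the Gaussian mean-field predictive mean is \emph{exactly} zero once the width exceeds a constant times $N^2$, and the exponent $2$ is optimal at every depth. We also characterize the limit for non-Gaussian likelihoods.
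\end{abstract}

\section{Introduction}

As the width $K$ of a Bayesian neural network (BNN) grows, its prior over functions approaches a Gaussian process, the NNGP \citep{neal,matthews}, and its exact posterior approaches the NNGP posterior \citep{hron}. Variational approximations behave differently. \citet{coker21} proved that with one hidden layer and the erf activation, the optimal Gaussian mean-field predictive mean tends to zero on every dataset.

The strongest extension we know of is due to \citet{coker22}. For odd Lipschitz activations (up to an additive constant), $L$ hidden layers and a Gaussian likelihood, they show that the Gaussian mean-field predictive distribution converges to the prior. Their moment bounds have order $K^{-1/2}$ and vanish when $K\gg N^{L+1}$. They also show by a counterexample that the conclusion fails without oddness. For linear networks with one hidden layer, \citet{zhang} give an exact analysis. This leaves open what a wide variational ReLU network converges to, whether richer variational families help, and at what width a deep nonlinear network collapses.

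We answer these three questions. For any Lipschitz activation, a variational posterior in which the output layer is independent of the hidden layers fits one scalar coefficient and otherwise keeps the prior (Theorem~\ref{th:main}). For the Gaussian mean-field family, the predictive moments converge at rate $1/K$, and for odd activations the mean vanishes identically once $K\ge CN^2$ (Theorem~\ref{th:mf}). When $N\ll K\ll N^2$, the same networks can fit the data (Theorem~\ref{th:sharp}). The reduction to one feature also holds for classification and other likelihoods (Theorem~\ref{th:general}).

\section{Background}

\paragraph{Bayesian neural networks}
Let $\psi:\R\to\R$ be Lipschitz and let $\sigma_w,\sigma_b>0$. For $x\in\R^D$, a network with $L\ge1$ hidden layers of width $K$ is given by $h^l=\psi(z^l)$ and
\begin{equation}
z^1(x)=\sigma_wW^1x+\sigma_bb^1,\qquad
z^{l}(x)=\frac{\sigma_w}{\sqrt K}W^lh^{l-1}(x)+\sigma_bb^l,\qquad
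f(x)=\frac{a\cdot h(x)}{\sqrt K},
\end{equation}
where $h=h^L$. We call $a\in\R^K$ the \emph{readout} and collect the hidden weights and biases in a vector $\omega$. Under the prior $p=p_a\otimes p_\omega$, all parameters are independent $\Nn(0,1)$. A different prior scale for the readout amounts to rescaling the outcomes and the noise, so the model of \citet{coker21} is the case $L=1$, $\psi=\mathrm{erf}$.

\paragraph{The Gaussian process limit}
Let $Z^1,\dots,Z^L$ be centered Gaussian processes, where $Z^1$ has covariance $\sigma_w^2x\cdot x'+\sigma_b^2$ and $Z^{l+1}$ has covariance $\sigma_w^2\E[\psi(Z^l(x))\psi(Z^l(x'))]+\sigma_b^2$. Put
\begin{equation}
v(x)=\Var Z^L(x),\qquad m(x)=\E\,\psi(Z^L(x)),\qquad k(x,x')=\E[\psi(Z^L(x))\psi(Z^L(x'))].
\end{equation}
The NNGP prior is $\GP(0,k)$. The function $m$ is the feature in our title. It does not depend on the data, and it is zero when $\psi$ is odd. We write $m\otimes m$ for the kernel $m(x)m(x')$.

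\paragraph{Variational inference}
Given data $(x_n,y_n)_{n\le N}$, let $\langle u,u'\rangle=\frac1N\sum_nu(x_n)u'(x_n)$, with norm $\|\cdot\|$ and with $y$ taking the value $y_n$ at the $n$th observation. The Euclidean norm is $|\cdot|$. For a Gaussian likelihood, the negative evidence lower bound (ELBO) is, up to a constant,
\begin{equation}
\Loss(q)=\frac\beta2\,\E_q\|y-f\|^2+\KL(q\|p),\qquad \beta=\frac{N}{\sigma^2_{\rm noise}}.
\end{equation}
Tempering the likelihood only changes $\beta$. A \emph{mean-field optimum} is a minimizer of the loss over Gaussians with diagonal covariance. One exists, because the loss is continuous in the variational parameters and the KL term has compact sublevel sets. More generally, we call $q$ \emph{split} if $q=q_a\otimes q_\omega$. The two factors may be non-Gaussian, and $q_\omega$ may couple all hidden layers.

Throughout, all training and test inputs satisfy $|x|\le R$, and $\|y\|\le R$. The positive constants $c,C$ depend only on $L,D,\psi,\sigma_w,\sigma_b,R$. In particular, they do not depend on $K$, $N$ or $\beta$.

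\section{Main results}

Define
\begin{equation}
t=\frac{\beta\langle y,m\rangle}{1+\beta\|m\|^2},\qquad
\eps=\frac{1+\beta}{\sqrt K},\qquad e=\frac{\one}{\sqrt K},
\end{equation}
where $\one\in\R^K$ is the all-ones vector. The number $t$ is the ridge regression coefficient of $y$ on $m$. For $0<s\le1$, let
\begin{equation}
q^s=r_s\otimes p_\omega,\qquad r_s=\Nn\big(te,\;I-(1-s^2)ee^\top\big).
\end{equation}
This is the prior with one coordinate changed: $T:=e\cdot a$ has law $\Nn(t,s^2)$.

\begin{theorem}\label{th:main}
There are $c,C$ such that the following holds whenever $\eps\le c$. Let $q$ be split, and consider either of two cases:
\begin{itemize}
\item[(i)] the coordinates of $a$ are uncorrelated under $q$, and $s^2=1$;
\item[(ii)] $q$ is otherwise unrestricted, and $s^2=1/(1+\beta\|m\|^2)$.
\end{itemize}
If $\Loss(q)\le\Loss(q^s)+\eta$ with $0\le\eta\le1$, then
\begin{equation}\label{eq:main}
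\KL(q\|q^s)\le2\eta+C(1+t^2)\frac{(1+\beta)^2}{K}.
\end{equation}
If the data and $\beta$ are fixed, $K\to\infty$ and $\eta\to0$, then the finite-dimensional distributions of $f$ under $q$ converge to those of
\begin{equation}\label{eq:limit}
\GP\big(t\,m,\;k-(1-s^2)\,m\otimes m\big).
\end{equation}
\end{theorem}

The hypothesis holds with $\eta=0$ for an ELBO maximizer over any family that contains $q^s$. Case (i) therefore covers mean-field inference with Gaussian or free-form factors. Case (ii) covers layerwise full-covariance Gaussians, Kronecker-factored Gaussians, and the family of all split distributions. By Pinsker's inequality, \eqref{eq:main} also bounds the total variation distance between the laws of the entire function $f$.

For the Gaussian mean-field family we can say more.

\begin{theorem}\label{th:mf}
There are $c,C$ such that, whenever $\eps\le c$, every mean-field optimum $\hat q$ has the following properties.
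\begin{itemize}
\item[(a)] For all $|x|\le R$,
\[
|\E_{\hat q}f(x)-t\,m(x)|+|\Var_{\hat q}f(x)-k(x,x)|\le C(1+t^2)\frac{(1+\beta)^2}{K}.
\]
\item[(b)] If $\psi$ is odd, every variational mean parameter is zero. Hence $\E_{\hat q}f(x)=0$ for every $x\in\R^D$.
\end{itemize}
\end{theorem}

At a fixed noise level, $\eps\le c$ says that $K$ is at least a constant times $N^2$. The next result shows that this order cannot be lowered. In it, $\beta$ may grow either by repeating the observations or by tempering.

\begin{theorem}\label{th:sharp}
Suppose that the Fourier transform of $\psi$, as a tempered distribution, has infinite support. Fix a dataset for which the numbers $v(x_n)$ are distinct. (For ReLU, tanh and erf, both conditions hold whenever the norms $|x_n|$ are distinct.) Let $K\to\infty$ with $\beta/\sqrt K\to\infty$ and $\beta/K\to0$. Then any sequence of mean-field optima satisfies $\E_{\hat q}f(x_n)\to y_n$ for every $n$.
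\end{theorem}

To see where the single feature comes from, subtract $m(x)$ from each unit in the last hidden layer:
\[
f(x)=T\,m(x)+\frac{a\cdot(h(x)-m(x)\one)}{\sqrt K}.
\]
The first term depends on one coordinate, so it can be changed at a KL cost that does not grow with $K$. In the second term, the exact posterior fits the data by correlating each $a_j$ slightly with $h_j(x)$. A split distribution has to move the two vectors separately. A bounded KL budget moves each of them a bounded distance, and this changes the second term by only $O(K^{-1/2})$.

The proof of Theorem~\ref{th:main}, given in the supplementary material, makes this precise in three steps.
\begin{itemize}
\item \textbf{Step 1: bound the loss and truncate.} Comparison with $q^s$ gives $\KL(q\|p)=O(1+\beta)$. We may then replace the hidden layers by a globally Lipschitz map.
\item \textbf{Step 2: reduce to one feature.} Talagrand's transport inequality couples $q$ with $q^s$. Up to a constant and a small error, the loss is that of the model $T\,m(x)$.
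\item \textbf{Step 3: solve the reduced problem.} The reduced loss grows like $\KL(q\|q^s)$, which absorbs the error when $\eps$ is small.
\end{itemize}

The reduction does not depend on the Gaussian likelihood. Consider $J$ outputs $f_o=K^{-1/2}a_o\cdot h+\sigma_0d_o$, where $\sigma_0\ge0$ and the output biases $d_o$ have standard normal priors. The readout is now $(a,d)$. Let the negative log likelihood $\Phi(f)$ be a continuous function of $(f(x_n))_{n\le N}$ that is bounded below and grows at most quadratically, and put $\Loss(q)=\E_q\Phi(f)+\KL(q\|p)$. This includes the softmax, logistic and Student's $t$ likelihoods.

Let $T=(e\cdot a_o)_{o\le J}$ and $U=(T,d)\in\R^{2J}$. The prior law $\gamma$ of $U$ is standard Gaussian. For a law $\nu$ on $\R^{2J}$, define
\[
F_\nu(x)=T\,m(x)+\sigma_0d+G(x),\qquad \Loss_\infty(\nu)=\E\,\Phi(F_\nu)+\KL(\nu\|\gamma),
\]
where $(T,d)\sim\nu$ is independent of $G$, and $G$ has $J$ independent $\GP(0,k-m\otimes m)$ components. The \emph{lift} of $\nu\ll\gamma$ is the distribution with density $\frac{d\nu}{d\gamma}(U)$ with respect to $p$.

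\begin{theorem}\label{th:general}
Consider either of two settings:
\begin{itemize}
\item[(i)] $\mathcal Q_K$ is the Gaussian mean-field family, and $\mathcal V$ consists of the nondegenerate diagonal Gaussians on $\R^{2J}$ with $\Var T_o=1$ for all $o$;
\item[(ii)] $\mathcal V$ consists of all nondegenerate Gaussians, or of all laws $\nu\ll\gamma$, and $\mathcal Q_K$ is a family of split distributions that contains the lifts of $\mathcal V$ and under which the law of $U$ lies in $\mathcal V$.
\end{itemize}
Fix the data, and let $q_K\in\mathcal Q_K$ satisfy $\Loss(q_K)\le\inf_{\mathcal Q_K}\Loss+o(1)$. Then every subsequence has a further subsequence along which the finite-dimensional distributions of $f$ converge to those of $F_\nu$, for some minimizer $\nu$ of $\Loss_\infty$ over $\mathcal V$. If $\psi$ is odd and $\sigma_0=0$, then $\KL(q_K\|p)\to0$.
\end{theorem}

\section{Examples}

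We return to univariate regression and evaluate the limit for common activations.

\paragraph{ReLU}
Here $v(x)=A+B|x|^2$ for positive constants $A,B$ determined by $L,\sigma_w,\sigma_b$. Also $m(x)=\sqrt{v(x)/(2\pi)}$ and $k(x,x)=v(x)/2$. At any depth and on any dataset, the limiting mean is therefore a multiple of $\sqrt{A+B|x|^2}$, and it carries no information about the direction of $x$. Since $m(x)^2=k(x,x)/\pi$, the limiting variance is at least $1-1/\pi\approx68\%$ of the prior variance, even for the best split posterior and even at the training inputs. Finally $|t|\le\|y\|/\|m\|\le C$, so the factor $1+t^2$ in our bounds is a constant.

\paragraph{When the data are ignored}
By \eqref{eq:limit}, the mean-field limit equals the prior if and only if $\sum_ny_nm(x_n)=0$. For tanh and erf this always holds. Because $m(x)$ depends only on $|x|$, it also holds for \emph{every} Lipschitz activation when the training inputs have equal norms and the outcomes are centered.

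\section{Discussion}

Our starting point, bounding the KL term by comparison with a simple candidate, is taken from \citet{coker21}. \citet{coker22} feed moment bounds back into the ELBO to show that the KL term vanishes for odd activations, and Step~3 is a quantitative form of that idea. As we recall it, their counterexample for non-odd activations already uses a common shift of the output weights. Theorem~\ref{th:main} shows that no other direction survives and identifies the optimal shift. They also show that the rate $K^{-1/2}$ cannot be improved for a general distribution with bounded KL divergence, and suggest that the optimum may converge faster. Theorem~\ref{th:mf} confirms this. For non-Gaussian likelihoods they obtain convergence of two moments, which Theorem~\ref{th:general} complements with convergence in KL divergence.

\citet{zhang} study linear networks with one hidden layer and whitened inputs. They prove that all means vanish beyond an explicit width of order $\beta^2$, and that the least-squares fit returns under stronger tempering. Theorems~\ref{th:mf}(b) and~\ref{th:sharp} establish this transition for deep nonlinear networks. Like their argument, the proof of Theorem~\ref{th:mf}(b) compares the optimum with its zero-mean version. The additional difficulty is the effect of the hidden means on the predictive variance. In the linear case they also find the critical constant and treat $\beta$ of order $K$ and above, which we do not. Our constants are not optimized and grow with depth.

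\citet{ober} observed that posteriors factorized across layers deteriorate as networks become wider and deeper, and proposed correlating the layers. Our results support that proposal: with a fixed dataset and an untempered ELBO, added flexibility within the readout or among the hidden layers does not recover the NNGP posterior as long as the two remain independent.

\newpage
\appendix
\section*{Supplementary material}
\section{Proofs}

We use the following standard facts, in which $X'$ is a standard Gaussian vector.
\begin{itemize}
\item \emph{Transport} \citep{talagrand}. Any law $q$ admits a coupling of $X\sim q$ with $X'$ such that $\E|X-X'|^2\le2\KL(q\|\Nn(0,I))$. By an affine change of variables, the same holds for any Gaussian reference law with covariance $0\prec\Sigma\preceq I$.
\item \emph{Poincar\'e inequality and concentration} \citep{blm}. For locally Lipschitz $F$, we have $\Var F(X')\le\E|\nabla F(X')|^2$. For $1$-Lipschitz $F$ and $u\ge0$, we have $\Pr(F(X')>\E F(X')+u)\le e^{-u^2/2}$.
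\item \emph{Operator norms} \citep{vershynin}. An $i\times j$ standard Gaussian matrix has expected operator norm at most $\sqrt i+\sqrt j$.
\item \emph{Rare events.} Data processing gives $q(B)\log(1/p(B))\le\KL(q\|p)+\log2$ for every event $B$.
\end{itemize}

\subsection{Lemmas}

Let $S(\omega)=K^{-1/2}\max_l\max(\|W^l\|_\op,|b^l|)$. This is a norm, and $S(\omega)\le|\omega|/\sqrt K$. By the facts above, each moment of $S$ under $p$ is bounded uniformly in $K$, and there is a constant $S_0$ with $p(S>S_0)\le e^{-K/2}$. Let $\Pi$ be the Euclidean projection onto the convex set $\{S\le S_0\}$, and define the truncated features $\tilde h(x;\omega)=h(x;\Pi\omega)$.

\begin{lemma}\label{lem:lip}
For all $l\le L$ and all $\omega,\omega'$,
\[
|h^l(x;\omega)|\le C\sqrt K(1+S(\omega))^l,\qquad
|h^l(x;\omega)-h^l(x;\omega')|\le C(1+S(\omega)+S(\omega'))^{l-1}|\omega-\omega'|.
\]
Moreover, $\tilde h(x;\cdot)$ is $C$-Lipschitz, $|\tilde h(x;\omega)|\le C\sqrt K$, and $\E_p|h(x)-\tilde h(x)|^2\le C/K$.
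\end{lemma}
\begin{proof}
The first bound follows by induction from $|\psi(z)|\le C(\sqrt K+|z|)$. The second is immediate for $l=1$. For $l\ge2$, with primes denoting evaluation at $\omega'$, it follows by induction from
\[
|z^l-z'^l|\le\frac{\sigma_w}{\sqrt K}\Big(\|W^l-W'^l\|_F\,|h^{l-1}|+\|W'^l\|_\op\,|h^{l-1}-h'^{l-1}|\Big)+\sigma_b|b^l-b'^l|.
\]
The first two claims about $\tilde h$ hold because $\Pi$ is $1$-Lipschitz and $S(\Pi\omega)\le S_0$. Since $h=\tilde h$ on $\{S\le S_0\}$, Cauchy--Schwarz gives $\E_p|h-\tilde h|^2\le CKe^{-K/4}\le C/K$.
\end{proof}

Write $m_K(x)=\E_ph_1(x)$ and $k_K(x)=\E_ph_1(x)^2$. The fluctuation $g(x;\omega)=h(x;\omega)-m_K(x)\one$ is centered under $p$, because the units have the same prior law.

\begin{lemma}\label{lem:prior}
For all $u\in\R^K$, $\E_p(u\cdot g(x))^2\le C|u|^2$. Also,
\[
|m_K(x)-m(x)|+|k_K(x)-k(x,x)|\le C/K,
\]
and $\E_p\psi(z^L_1(x)+b)\to m^b(x):=\E\psi(Z^L(x)+b)$ for each fixed $b\in\R$.
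\end{lemma}
\begin{proof}
The first claim follows from the Poincar\'e inequality and Lemma~\ref{lem:lip}.

Let $v_l=\Var Z^l(x)$. Given the earlier layers, $z^l_1(x)$ is $\Nn(0,V_l)$, where $V_1=v_1$ and $V_l=\sigma_b^2+\sigma_w^2|h^{l-1}(x)|^2/K$ for $l\ge2$. Lemma~\ref{lem:lip} gives $|\nabla V_l|\le C(1+S)^{2L}/\sqrt K$, so $\Var V_l\le C/K$.

For a function $\varphi$ of at most quadratic growth, let $H_\varphi(w)$ be its mean under $\Nn(0,w)$. Differentiating the Gaussian density gives $|H_\varphi^{(j)}(w)|\le C_\varphi w^{-j}(1+w)$ for $j=1,2$. Both derivatives are thus bounded on $[\sigma_b^2,\infty)$, and Taylor expansion around $\E V_l$ gives
\begin{equation}\label{eq:taylor}
|\E H_\varphi(V_l)-H_\varphi(v_l)|\le C_\varphi\big(|\E V_l-v_l|+1/K\big).
\end{equation}
We have $\E V_{l+1}=\sigma_b^2+\sigma_w^2\E H_{\psi^2}(V_l)$ and $v_{l+1}=\sigma_b^2+\sigma_w^2H_{\psi^2}(v_l)$. Induction therefore gives $|\E V_l-v_l|\le C/K$. Now apply \eqref{eq:taylor} with $l=L$ to $\psi$, $\psi^2$ and $\psi(\cdot+b)$.
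\end{proof}

\begin{lemma}\label{lem:couple}
Let $\kappa_\omega=\KL(q_\omega\|p_\omega)<\infty$.
\begin{itemize}
\item[(a)] We have $q_\omega(S>S_0)\le2(\kappa_\omega+1)/K$. There is a coupling of $\omega\sim q_\omega$ and $\omega'\sim p_\omega$ such that, for every $x$,
\begin{equation}\label{eq:decomp}
\tilde h(x;\omega)=m(x)\one+g(x;\omega')+\delta(x),\qquad \E|\delta(x)|^2\le C(\kappa_\omega+1/K).
\end{equation}
\item[(b)] If $q_\omega$ is a diagonal Gaussian and $\kappa_\omega\le K$, then each moment of $S$ under $q_\omega$ is bounded by a constant. There is also a coupling with $\E|h(x;\omega)-h(x;\omega')|^2\le C\kappa_\omega$, for which \eqref{eq:decomp} holds with $h$ in place of $\tilde h$.
\item[(c)] Let $(a,a')$ be independent of $(\omega,\omega')$, with $\|\E a'a'^\top\|_\op\le\tau^2$ and $\E|a-a'|^2\le2\kappa_a$. Then
\[
\E\big((a-a')\cdot g(x;\omega')\big)^2\le C\kappa_a,\qquad
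\E(a\cdot\delta(x))^2\le C(\tau^2+\kappa_a)(\kappa_\omega+1/K).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) The first claim is the rare-event inequality. For the second, take the transport coupling and write
\[
\delta=[\tilde h(\omega)-\tilde h(\omega')]+[\tilde h(\omega')-h(\omega')]+(m_K-m)\one.
\]
By Lemmas~\ref{lem:lip} and~\ref{lem:prior}, the three terms have second moments at most $C\kappa_\omega$, $C/K$ and $C/K$.

(b) If $q_\omega=\Nn(\zeta,\diag(\sigma_i^2))$, set $\omega_i=\zeta_i+\sigma_i\omega'_i$. Since $(\sigma-1)^2\le\sigma^2-1-2\log\sigma$,
\begin{equation}\label{eq:gausskl}
\E|\omega-\omega'|^2=|\zeta|^2+\sum_i(\sigma_i-1)^2\le2\kappa_\omega.
\end{equation}
The vector $\omega-\omega'$ is Gaussian, so Minkowski's inequality gives $\E|\omega-\omega'|^{2j}\le C_j\kappa_\omega^j$ for each integer $j\ge1$. The moment bounds follow from $S(\omega)\le S(\omega')+|\omega-\omega'|/\sqrt K$. Lemma~\ref{lem:lip} and Cauchy--Schwarz then bound $\E|h(\omega)-h(\omega')|^2$. Finally, take $\delta=h(\omega)-h(\omega')+(m_K-m)\one$.

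(c) For the first bound, condition on $(a,a')$ and use Lemma~\ref{lem:prior}. For the second, condition on $(\omega,\omega')$ and use $\|\E aa^\top\|_\op^{1/2}\le\tau+\sqrt{2\kappa_a}$.
\end{proof}

From now on, $g$ is always evaluated at the prior sample $\omega'$. The next lemma uses the multi-output notation of Theorem~\ref{th:general}.

\begin{lemma}\label{lem:clt}
Let $q_K$ be split, with $\sup_K\KL(q_K\|p)<\infty$. If the law of $U$ converges weakly to $\nu$, then the finite-dimensional distributions of $f$ converge to those of $F_\nu$.
\end{lemma}
\begin{proof}
Fix a finite set $X$ of inputs. Couple the readout with a prior sample $(a',d')$ by the transport inequality, and independently couple $(\omega,\omega')$ by Lemma~\ref{lem:couple}(a). With probability tending to one, $h(\cdot;\omega)=\tilde h(\cdot;\omega)$. By Lemma~\ref{lem:couple}(c) with $\tau=1$,
\[
f_o(x)=T_om(x)+\sigma_0d_o+K^{-1/2}a'_o\cdot g(x)+o_P(1).
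\]
Condition on both readouts and on the first $L-1$ layers of $\omega'$. The vectors $(z^L_j(x;\omega'))_{x\in X}$, $j\le K$, are then independent centered Gaussians with a common covariance $\hat\Sigma$. By the conditional Chebyshev inequality, applied one layer at a time, $\hat\Sigma$ converges in probability to the covariance of $Z^L$ on $X$. It follows that $(h_j(x;\omega'))_{x\in X}$ has conditional mean $\hat m\to m$ and conditional covariance tending to $k-m\otimes m$, both in probability. Its conditional third moments are bounded in probability. Write
\[
K^{-1/2}a'_o\cdot g(x)=K^{-1/2}\sum_ja'_{oj}\big(h_j(x;\omega')-\hat m(x)\big)+(e\cdot a'_o)\big(\hat m(x)-m_K(x)\big).
\]
The last term is $o_P(1)$. In probability, $K^{-1}a'_o\cdot a'_{o'}\to1_{\{o=o'\}}$ and $K^{-3/2}\sum_j|a'_{oj}|^3\to0$. By Lyapunov's central limit theorem, the conditional characteristic function of the sums, jointly over $o$ and $x$, converges in probability to that of $G$. The conditioning determines $U$, so by bounded convergence $U$ and the sums converge jointly to independent limits.
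\end{proof}

For a mean-field Gaussian $q$, write $q_a=\Nn(\mu,\diag(\alpha_j^2))$ and let $\circ$ denote the entrywise product. Independence gives
\begin{equation}\label{eq:moments}
\E f(x)=\frac{\mu\cdot\E h(x)}{\sqrt K},\qquad
\Var f(x)=\frac{\E|\alpha\circ h(x)|^2+\Var(\mu\cdot h(x))}{K}.
\end{equation}

\begin{lemma}\label{lem:var}
Let $\hat q$ be a mean-field optimum. Suppose that $\kappa\le K$ satisfies $\kappa_\omega\le\kappa$ and $|\alpha-\one|^2\le2\kappa$. Then
\[
\big|K^{-1}\E|\alpha\circ h(x)|^2-k(x,x)\big|\le C\big(\sqrt{\kappa/K}+1/K\big).
\]
\end{lemma}
\begin{proof}
Stationarity in $\alpha_j$ gives $\alpha_j^{-2}=1+\beta\E\|h_j\|^2/K$, so $\alpha_j\le1$. In the coupling of Lemma~\ref{lem:couple}(b), with $h'=h(x;\omega')$,
\[
\E|\alpha\circ h-h'|^2\le2\E|h-h'|^2+2|\alpha-\one|^2k_K(x)\le C\kappa.
\]
Since $\E|h'|^2=Kk_K(x)$, the triangle inequality in $L^2$ and Lemma~\ref{lem:prior} give the claim.
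\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Assume $\eps\le1$ and put $\tau^2=1+t^2$. Since $|t|\le\sqrt\beta\,\|y\|/2$,
\begin{equation}\label{eq:sizes}
\tau^2\le C(1+\beta)\le C\sqrt K,\qquad (1+\beta)/K\le\eps^2.
\end{equation}
Let $\kappa_a=\KL(q_a\|r_s)$, $\kappa_\omega=\KL(q_\omega\|p_\omega)$ and $\Delta=\kappa_a+\kappa_\omega=\KL(q\|q^s)$. Define the reduced loss
\[
\Loss_0(q)=\frac\beta2\,\E_q\|y-Tm\|^2+\KL(q\|p).
\]

\paragraph{Step 1: bound the loss and truncate}
Let $(a',\omega')\sim q^s$ and $V=K^{-1}\E\|a'\cdot g\|^2$. Lemma~\ref{lem:prior} gives $V\le C(K+t^2)/K\le C$. Under $q^s$ we have $f=Tm_K+K^{-1/2}a'\cdot g$, where $g$ is centered and independent of $a'$. Hence $\E\|y-f\|^2=\E\|y-Tm_K\|^2+V$. Replacing $m_K$ by $m$ changes this by at most $C\tau^2/K$, so
\begin{equation}\label{eq:upper}
\Loss(q^s)\le\Loss_0(q^s)+\frac\beta2V+C\tau^2\eps^2.
\end{equation}
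In case (i), $t$ minimizes $\frac\beta2\|y-t'm\|^2+\frac12t'^2$ over $t'$. In case (ii), $r_s$ is proportional to $p_a\exp(-\frac\beta2\|y-Tm\|^2)$, so $q^s$ minimizes $\Loss_0$. In both cases $\Loss_0(q^s)\le\Loss_0(p)\le C\beta$. Therefore
\begin{equation}\label{eq:crude}
\KL(q\|p)\le\Loss(q)\le C(1+\beta).
\end{equation}
The transport inequality relative to $p_a$ now gives
\begin{equation}\label{eq:crudea}
\|\E aa^\top\|_\op\le C(1+\beta),\qquad \E|a|^2\le CK.
\end{equation}
In particular, $\Delta$ is finite.

Let $\tilde f=K^{-1/2}a\cdot\tilde h$. By \eqref{eq:crudea} and Lemma~\ref{lem:lip}, $\E[\|y-\tilde f\|^2\mid\omega]\le C(1+\beta)$. On $\{S\le S_0\}$ we have $f=\tilde f$, and elsewhere we use $\|y-f\|^2\ge0$. Lemma~\ref{lem:couple}(a) then gives
\begin{equation}\label{eq:trunc}
\beta\,\E\|y-f\|^2\ge\beta\,\E\|y-\tilde f\|^2-C\eps^2(1+\kappa_\omega).
\end{equation}

\paragraph{Step 2: reduce to one feature}
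Couple $a\sim q_a$ with $a'\sim r_s$ so that $\E|a-a'|^2\le2\kappa_a$, and note that $\|\E a'a'^\top\|_\op\le\tau^2$. Independently, couple $(\omega,\omega')$ by Lemma~\ref{lem:couple}(a). Then
\[
\tilde f=Tm+\xi,\qquad \xi=K^{-1/2}a\cdot(g+\delta).
\]
Let $\rho^2=\E_q\|y-Tm\|^2$. By \eqref{eq:crude}, \eqref{eq:crudea} and Lemmas~\ref{lem:prior} and~\ref{lem:couple}(a), $\E\|\xi\|^2\le C(K+(1+\beta)^2)/K\le C$. By \eqref{eq:crude} and \eqref{eq:trunc}, $\beta\E\|y-\tilde f\|^2\le C(1+\beta)$. Together these give $\beta\rho^2\le C(1+\beta)$, and hence
\begin{equation}\label{eq:rho}
\beta\rho\le C(1+\beta).
\end{equation}

We now bound the last two terms of
\[
\E\|y-\tilde f\|^2=\rho^2-2\E\langle y-Tm,\xi\rangle+\E\|\xi\|^2.
\]
Put $\bar\Delta=\Delta+1/K$ and $\Gamma=\tau\sqrt{\bar\Delta}+\bar\Delta$. Since $g$ is centered and independent of $a$, Cauchy--Schwarz and Lemma~\ref{lem:couple}(c) give
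\[
|\E\langle y-Tm,\xi\rangle|=K^{-1/2}|\E\langle y-Tm,a\cdot\delta\rangle|\le C\rho\,\Gamma/\sqrt K.
\]
The same lemma gives $(\E\|\xi-K^{-1/2}a'\cdot g\|^2)^{1/2}\le C\Gamma/\sqrt K$. Expanding the square and using $V\le C$, we get $\E\|\xi\|^2\ge V-C\Gamma/\sqrt K$. With \eqref{eq:trunc} and \eqref{eq:rho}, this yields
\begin{equation}\label{eq:lower}
\Loss(q)\ge\Loss_0(q)+\frac\beta2V-C\eps\Gamma-C\eps^2(1+\Delta).
\end{equation}

\paragraph{Step 3: solve the reduced problem}
In case (ii), the formula for $r_s$ in Step~1 gives $\Loss_0(q)-\Loss_0(q^s)=\Delta$.

In case (i), we use $\KL(q_a\|p_a)=\kappa_a+t\,\E T-t^2/2$ and $\beta\langle y-tm,m\rangle=t$ to obtain
\[
\Loss_0(q)-\Loss_0(q^1)=\Delta+\frac{\beta\|m\|^2}{2}\Big((\E T-t)^2+\Var T-1\Big).
\]
The coordinates of $a$ are uncorrelated, so $\Var T=K^{-1}\E|a-\E a|^2$. The coupling gives $(\E|a-\E a|^2)^{1/2}\ge\sqrt K-\sqrt{2\kappa_a}$, and hence $\Var T\ge1-2\sqrt{2\kappa_a/K}$.

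In both cases, then, $\Loss_0(q)-\Loss_0(q^s)\ge\Delta-C\eps\Gamma$. Subtracting \eqref{eq:upper} from \eqref{eq:lower} gives
\[
\eta\ge\Delta-C\eps\tau\sqrt{\bar\Delta}-C\eps\bar\Delta-C\tau^2\eps^2.
\]
We have $C\eps\tau\sqrt{\bar\Delta}\le\bar\Delta/4+C^2\tau^2\eps^2$, and $C\eps\le1/4$ if $c$ is small enough. Since $1/K\le\eps^2$, we conclude that $\eta\ge\Delta/2-C\tau^2\eps^2$. This is \eqref{eq:main}.

For fixed data and $\eta\to0$, Pinsker's inequality shows that the total variation distance between $q$ and $q^s$ tends to zero. Under $q^s$, the law of $T$ is $\Nn(t,s^2)$ and $\KL(q^s\|p)$ does not depend on $K$. Lemma~\ref{lem:clt} gives the limit $Tm+G$, which has law \eqref{eq:limit}. \qed

\subsection{Proof of Theorem \ref{th:mf}}

The distribution $q^1$ is a mean-field Gaussian. Theorem~\ref{th:main}(i) therefore applies to $\hat q$ with $\eta=0$ and gives $\Delta\le C\tau^2\eps^2$. By \eqref{eq:sizes}, this is at most $K$ when $c$ is small. As in \eqref{eq:gausskl}, $|\mu-te|^2+|\alpha-\one|^2\le2\Delta$.

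\paragraph{Part (a)}
Put $u(x)=h(x)-m(x)\one$. By Lemma~\ref{lem:couple}(b) we may write $u=g+\delta$, so
\begin{equation}\label{eq:u}
|\E u(x)|\le C\tau\eps,\qquad \|\E u(x)u(x)^\top\|_\op\le C\tau^2,\qquad |\mu|\le C\tau.
\end{equation}
Stationarity in $\mu$ reads $\mu_j=\beta\,\E\langle y-K^{-1/2}\mu\cdot h,\;K^{-1/2}h_j\rangle$ for each $j$. Take the inner product with $e$ and write $\bar T=e\cdot\mu$. This gives
\[
(1+\beta\|m\|^2)(\bar T-t)=\frac{\beta}{\sqrt K}\langle y-\bar Tm,\,e\cdot\E u\rangle-\frac{\beta}{\sqrt K}\langle\mu\cdot\E u,\,m\rangle-\frac\beta K\,\E\langle\mu\cdot u,\,e\cdot u\rangle.
\]
Jensen's inequality gives $\|y-\bar Tm\|\le\rho$. By \eqref{eq:rho} and \eqref{eq:u}, the three terms on the right have absolute values at most $C\tau\eps^2$, $C\tau^2\eps^2$ and $C\beta\tau^3/K$. The last of these is at most $C\tau\eps^2$ by \eqref{eq:sizes}. Thus $|\bar T-t|\le C\tau^2\eps^2$. The bound on the mean follows from \eqref{eq:u} and
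\[
\E f(x)=\bar Tm(x)+K^{-1/2}\mu\cdot\E u(x).
\]

For the variance, use \eqref{eq:moments}. Lemma~\ref{lem:var} with $\kappa=\Delta$ shows that $K^{-1}\E|\alpha\circ h(x)|^2$ is within $C\tau\eps^2$ of $k(x,x)$. By \eqref{eq:u} and \eqref{eq:sizes}, $K^{-1}\Var(\mu\cdot h(x))\le C\tau^4/K\le C\tau^2\eps^2$.

\paragraph{Part (b)}
Now $m=0$, $t=0$ and $q^1=p$. Decrease $c$ so that $\Delta=\KL(\hat q\|p)\le1/8$. By \eqref{eq:gausskl}, all variational standard deviations lie in $[1/2,3/2]$.

Write $\hat q_\omega=\Nn(\zeta,\diag(\sigma_i^2))$. For $0\le\lambda\le1$, let $\E_\lambda$ denote expectation under $\Nn(\lambda\zeta,\diag(\sigma_i^2))$. Each of these laws has KL divergence at most $1/8$ from $p_\omega$, so $S$ has bounded moments under all of them by Lemma~\ref{lem:couple}(b). Define
\[
F(\omega)=\sum_j\alpha_j^2\|h_j\|^2,\qquad H(\lambda)=\E_\lambda F.
\]
Let $q_0$ have the same variances as $\hat q$ and all means zero. Expanding the squared error gives
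\begin{equation}\label{eq:compare}
\Loss(\hat q)-\Loss(q_0)=\frac{|\mu|^2+|\zeta|^2}{2}-\frac{\beta}{\sqrt K}\langle y,\mu\cdot\E_1h\rangle+\frac{\beta}{2K}\E_1\|\mu\cdot h\|^2+\frac\beta{2K}\big(H(1)-H(0)\big).
\end{equation}

Choose a hidden unit, and flip the signs of its incoming weights, its bias and, unless it is in layer $L$, its outgoing weights. This map preserves the law at $\lambda=0$. Because $\psi$ is odd, it leaves $h$ unchanged for a unit below layer $L$, and it negates only $h_j$ for unit $j$ of layer $L$. There are two consequences.

First, $\E_0h(x)=0$. Comparing $\omega$ with $\omega+\zeta$ by Lemma~\ref{lem:lip} then gives $|\E_1h(x)|\le C|\zeta|$.

Second, every flip preserves $F$, and every coordinate $\omega_i$ is negated by some flip. Hence $\E_0[F\omega_i]=0$ for all $i$, and
\[
H'(0)=\sum_i\zeta_i\sigma_i^{-2}\,\E_0[F\omega_i]=0.
\]
By Lemma~\ref{lem:lip}, $F$ is locally Lipschitz with $|\nabla F|\le C\sqrt K(1+S)^{2L}$ almost everywhere. Thus $H'(\lambda)=\E_\lambda[\zeta\cdot\nabla F]$. Differentiating the Gaussian density and applying Cauchy--Schwarz,
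\[
|H''(\lambda)|=\Big|\E_\lambda\Big[(\zeta\cdot\nabla F)\sum_i\zeta_i\sigma_i^{-2}(\omega_i-\lambda\zeta_i)\Big]\Big|\le C\sqrt K\,|\zeta|^2.
\]
It follows that $|H(1)-H(0)|\le C\sqrt K|\zeta|^2$.

Insert these bounds in \eqref{eq:compare} and drop the nonnegative third term. For small $c$, the optimality of $\hat q$ gives
\[
0\ge\frac{|\mu|^2+|\zeta|^2}{2}-C\eps|\mu||\zeta|-C\eps|\zeta|^2\ge\frac{|\mu|^2+|\zeta|^2}{4}.
\]
So $\mu=0$ and $\zeta=0$. By \eqref{eq:moments}, the predictive mean vanishes at every input. \qed

\subsection{Proof of Theorem \ref{th:sharp}}

In this proof, implied constants may depend on the fixed dataset. Let $\bar k=\frac1N\sum_nk(x_n,x_n)$.

\paragraph{Step 1: shifted units span all outcomes}
Suppose that a nonzero $\lambda\in\R^N$ satisfies $\sum_n\lambda_nm^b(x_n)=0$ for every $b$. As a function of $b$, $m^b(x_n)$ is the convolution of $\psi$ with the $\Nn(0,v(x_n))$ density. Taking Fourier transforms,
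\[
\hat\psi(w)\sum_n\lambda_ne^{-v(x_n)w^2/2}=0.
\]
The sum is real analytic in $w$. It is nonzero for large $|w|$, where the nonzero term with the smallest $v(x_n)$ dominates. It therefore has finitely many real zeros, and $\hat\psi$ is supported on them. This contradicts the hypothesis. Hence there are finitely many pairs $(\theta_i,b_i)$ with $y_n=\sum_i\theta_im^{b_i}(x_n)$ for all $n$.

\paragraph{Step 2: construct a competitor}
For each $i$, choose $\lceil\sqrt K\rceil$ units in layer $L$, using disjoint groups. Give the units in group $i$ readout mean $\theta_i$ and bias mean $b_i/\sigma_b$. Keep all other means and all variances at their prior values. The resulting mean-field Gaussian $q$ has $\KL(q\|p)=O(\sqrt K)=o(\beta)$.

By Lemma~\ref{lem:prior}, $\E_qf(x_n)\to y_n$. Only $O(\sqrt K)$ units have changed, and each has a bounded second moment, so $K^{-1}\E_q|h(x_n)|^2\to k(x_n,x_n)$. The Poincar\'e inequality, with Lemmas~\ref{lem:lip} and~\ref{lem:couple}(b), gives $\Var_q(\mu\cdot h(x_n))\le C|\mu|^2=O(\sqrt K)$. By \eqref{eq:moments}, $2\Loss(q)/\beta\to\bar k$.

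\paragraph{Step 3: compare with the optimum}
Step~2 implies $\KL(\hat q\|p)=O(\beta)=o(K)$. Lemma~\ref{lem:var} with $\kappa=\KL(\hat q\|p)$ and \eqref{eq:moments} give $\Var_{\hat q}f(x_n)\ge k(x_n,x_n)-o(1)$. Therefore
\[
\|y-\E_{\hat q}f\|^2+\bar k-o(1)\le\frac2\beta\Loss(\hat q)\le\frac2\beta\Loss(q)=\bar k+o(1),
\]
which proves the claim.

It remains to check the hypotheses for ReLU, tanh and erf. In each case, a distributional derivative of $\psi$ is a nonzero finite positive measure. Its Fourier transform is nonzero near the origin, so $\hat\psi$ has infinite support. In each case $H_{\psi^2}$ is strictly increasing, so $v(x)$ is strictly increasing in $|x|$. \qed

\subsection{Proof of Theorem \ref{th:general}}

\paragraph{Upper bound}
Let $\nu\in\mathcal V$ satisfy $\KL(\nu\|\gamma)<\infty$, so that $\nu$ has finite second moments. In both settings its lift $q^\nu$ belongs to $\mathcal Q_K$, and $\KL(q^\nu\|p)=\KL(\nu\|\gamma)$. By Lemma~\ref{lem:clt}, $f$ converges in law to $F_\nu$ on the training inputs. Under $q^\nu$,
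\[
\E f_o(x)^2=\E(T_om_K(x)+\sigma_0d_o)^2+K^{-1}\E(a_o\cdot g(x))^2.
\]
By Lemma~\ref{lem:couple}(c), the last term has the same limit as it does with a prior readout, when it equals $k_K(x)-m_K(x)^2$. Hence $\E|f(x)|^2\to\E|F_\nu(x)|^2$, and $|f(x_n)|^2$ is uniformly integrable. Since $\Phi$ is continuous with quadratic growth, $\Loss(q^\nu)\to\Loss_\infty(\nu)$. Thus
\begin{equation}\label{eq:limsup}
\limsup_K\Loss(q_K)\le\inf_{\mathcal V}\Loss_\infty<\infty.
\end{equation}

\paragraph{Lower bound}
Because $\Phi$ is bounded below, \eqref{eq:limsup} bounds $\KL(q_K\|p)$ for large $K$. The law $\nu_K$ of $U$ satisfies $\KL(\nu_K\|\gamma)\le\KL(q_K\|p)$, so these laws are tight. From any subsequence, extract a further one with $\nu_K\to\nu$ weakly. Lemma~\ref{lem:clt} gives convergence of $f$ to $F_\nu$. The portmanteau theorem and the lower semicontinuity of KL divergence give
\begin{equation}\label{eq:liminf}
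\liminf\E_{q_K}\Phi(f)\ge\E\Phi(F_\nu),\qquad \liminf\KL(q_K\|p)\ge\KL(\nu\|\gamma).
\end{equation}
In particular, $\nu\ll\gamma$.

Weak limits of Gaussians are Gaussian, so $\nu\in\mathcal V$ in setting (ii). In setting (i), $\nu_K$ is a diagonal Gaussian with $\Var T_o=|\alpha_o|^2/K$, where $\alpha_o$ is the vector of standard deviations of $a_o$. This variance tends to one, because $|\alpha_o-\one|$ is bounded as in \eqref{eq:gausskl}. So $\nu\in\mathcal V$ here too. By \eqref{eq:limsup} and \eqref{eq:liminf}, $\nu$ minimizes $\Loss_\infty$ over $\mathcal V$.

If $\psi$ is odd and $\sigma_0=0$, then $F_\nu=G$ for every $\nu$, and the minimum is $\E\Phi(G)$. Equation \eqref{eq:limsup} and the first inequality in \eqref{eq:liminf} then force $\KL(q_K\|p)\to0$ along each extracted subsequence, and hence along the whole sequence. \qed

\end{document}
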